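# Prescribed Performance and Finite-Time Exact Tracking with Lipschitz Input for a Class of Uncertain MIMO Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gkesoulis, Verginis, Karras and Bechlioulis combined prescribed performance control with the robust integral of the sign of the error (RISE). For scalar affine plants with twice differentiable data, they obtained asymptotic tracking when two gains exceed plant-dependent thresholds. This paper gives a controller that needs no gain condition. It applies to multivariable non-affine plants with Lipschitz data, a strongly monotone input map and bounded-input bounded-state internal dynamics, given exact measurements of the output and its derivatives. The filtered error stays in a non-vanishing funnel and becomes identically zero in finite time, the gains stay bounded, and the input is Lipschitz in time. An input bound can be imposed under a feasibility condition. A deadbeat correction, smaller than the feasibility margin, makes the tracking error itself vanish in finite time. For the original RISE law and plant class, we also find the exact threshold for the sign gain, with exponential convergence above it when the proportional gain is large enough.

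## I. Introduction

Prescribed performance control (PPC) [2] and funnel control [3] keep a tracking error inside a chosen envelope with almost no model information, but ordinarily leave a residual error. RISE control [4] removes the residual error with an input of bounded rate, but does not shape the transient. Gkesoulis et al. [1] joined the two methods. Their convergence theorem requires gains above thresholds that depend on the unknown plant. They leave multivariable plants, input constraints and adaptive gain selection for future work.

Several other approaches lead to zero error. Funnels that shrink to zero [5], [6] cover very general plants, including unknown control directions and merely bounded disturbances. Non-vanishing funnels have been combined with discontinuous feedback [7], internal models [8] and barrier integral control [9], the last for multivariable plants with input constraints. RISE has saturated [10], self-tuning [11], exponentially convergent [12] and output-feedback [13] versions. The super-twisting algorithm [14] converges in finite time and has multivariable [15], adaptive [16], saturated [17] and barrier-function [18], [19] versions. A saturated sliding-mode law with Lipschitz input appears in [20].

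Each approach gives up part of the objective. Shrinking funnels use unbounded gains, and the input in [7] is discontinuous. The plants in [8] are linear. In [9], the drift, the input matrix and the highest reference derivative must approach constants in the $L_2$ sense. The RISE results [10]–[13] enforce no funnel and do not give finite-time convergence. The designs [15], [17], [20] are tuned from known bounds, and [16] is scalar, with neither a funnel nor an input bound. The barrier designs [18], [19] reach only a neighborhood of zero.

We treat the three extensions proposed in [1] together and strengthen the conclusion. There are three contributions.

- **Theorem 1** gives funnel invariance, bounded gains, a Lipschitz input and convergence for all positive values of the design parameters. With a suitable update rule, the filtered error vanishes in finite time. The plant class, given by Assumptions 1–3, strictly contains that of [1]. Corollary 1 extends finite-time convergence to the tracking error. We know of no earlier design with these properties together, even for the plants of [1].
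- **Theorem 2** sharpens the theorem of [1] for its own controller and plant class. The sign gain need only exceed the asymptotic rate of the ideal input, provided the proportional gain is large. Convergence is then exponential. Below that rate, tracking fails.
- **Proposition 1** shows that no tuning of the law of [1] covers the larger class, even under arbitrarily small $C^1$ disturbances or an arbitrarily small asymmetry of the input matrix.

Section II collects the tools and Section III states the problem. Section IV contains the design and the proofs, Section V gives limiting examples, and Section VI lists open questions.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. Let $\operatorname{Sgn}(v)=\{v/|v|\}$ for $v\neq0$ and $\operatorname{Sgn}(0)=\mathbb B$. The map $\psi(v)=|v|v$ is the gradient of $|v|^3/3$ and satisfies
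$$
(\psi(v)-\psi(v'))^\top(v-v')\ge\tfrac12|v-v'|^3,\qquad
|\psi(v)-\psi(v')|\le(|v|+|v'|)\,|v-v'|. \tag{1}
$$
The first inequality holds because its left side equals $\frac12(|v|+|v'|)\big(|v-v'|^2+(|v|-|v'|)^2\big)$.

A solution of a differential inclusion is a locally absolutely continuous function that satisfies it almost everywhere (a.e.). Our right-hand sides are upper semicontinuous with nonempty compact convex values. Hence local solutions exist and can be continued while they remain in a compact subset of the domain [21, §7]. All results below hold for every solution, and differential inequalities hold a.e.

Our Lyapunov functions are built from a Fenchel–Young gap. Unconstrained gaps are used for sliding-mode differentiators in [22], [23]. We need a version restricted to a ball. For $X\in\mathbb R^n$ and $\Sigma,Y\in\mathbb B$, let $a=a(X,\Sigma)$ be the maximizer over $\mathbb B$ of the strictly concave function
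$$H(Y)=Y^\top X-\tfrac13|Y-\Sigma|^3,$$
and define
$$
\Delta(Y)=H(a)-H(Y),\qquad S(Y)=X-\psi(Y-\Sigma),\qquad \Gamma(Y)=|S(Y)|-S(Y)^\top Y.
$$

**Lemma 1.**

(a) $\Delta$ is $C^1$ in $(X,\Sigma,Y)$. Its partial gradients are $a-Y$, $\ \psi(a-\Sigma)-\psi(Y-\Sigma)$ and $-S(Y)$, respectively.

(b) $0\le\Delta(Y)\le\min\{2|X|+3,\ |S(Y)|\,|a-Y|\}$, and $\Delta(Y)=0$ only if $Y=a$.

(c) $2\Gamma(Y)\ge|a-Y|^2\max\{|a-Y|,\,1-|Y|\}$.

(d) If $|a|<1$, then $X=\psi(a-\Sigma)$. If $X\ne0$ and $v=X/|X|$, then $|a-v|^2\le6/|X|$.

*Proof.* Part (a) follows from Danskin's theorem [24]: if a $C^1$ function of a variable and a parameter has a unique maximizer over a fixed compact set, then its maximum is $C^1$ in the parameter, with gradient evaluated at the maximizer.

Part (b) follows from $-|X|-8/3\le H\le|X|$ on $\mathbb B$, strict concavity, and $\nabla H=S$.

For (c), optimality gives $S(a)^\top(a-Y)\ge0$. By (1), $S(Y)^\top(a-Y)\ge\frac12|a-Y|^3$, and hence $|S(Y)|\ge\frac12|a-Y|^2$. Now use $\Gamma(Y)\ge S(Y)^\top(a-Y)$ and $\Gamma(Y)\ge(1-|Y|)|S(Y)|$.

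For (d), an interior maximizer satisfies $S(a)=0$. Also, $H(a)\ge H(v)$ gives $a^\top X\ge|X|-8/3$, so $|a-v|^2\le2-2a^\top v\le6/|X|$. ∎

## III. Problem Formulation

The plant is
$$
\dot x_i=x_{i+1}\ \ (1\le i<k),\qquad \dot x_k=F(x,z,u,t),\qquad \dot z=F_z(x,z,t),\qquad y=x_1, \tag{2}
$$
with $x_i\in\mathbb R^n$ and $z\in\mathbb R^{n_z}$. The state $x=(x_1,\dots,x_k)$ is measured, $z$ is not, and $F,F_z$ are unknown. The input must lie in $U=\{u\in\mathbb R^n:|u|\le\bar u\}$, where $\bar u\in(0,\infty]$ is known. We denote the projection onto $U$ by $\operatorname{sat}$. It is 1-Lipschitz, and it is the identity when $\bar u=\infty$.

**Assumption 1.** For each compact $\mathcal X\subset\mathbb R^{kn+n_z}$ there are $g_0,g_1>0$ such that
$$
\begin{aligned}
(u-u')^\top\big(F(x,z,u,t)-F(x,z,u',t)\big)&\ge g_0|u-u'|^2,\\
|F(x,z,u,t)-F(x,z,u',t)|&\le g_1|u-u'|
\end{aligned}
$$
for all $(x,z)\in\mathcal X$, $u,u'\in U$ and $t\ge0$. For each compact $U_0\subset U$, the map $F$ is bounded and Lipschitz on $\mathcal X\times U_0\times\mathbb R_{\ge0}$. The map $F_z$ is bounded and continuous on $\mathcal X\times\mathbb R_{\ge0}$.

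**Assumption 2.** For each $c>0$ there is $c'>0$ with the following property. If $x(\cdot)$ is continuous with $|x|\le c$ on an interval $[0,T)$, then every solution of $\dot z=F_z(x,z,t)$ on $[0,T)$ with $|z(0)|\le c$ satisfies $|z|\le c'$.

Assumption 1 admits $F=f+Gu$ with a state-dependent, non-symmetric $G$ whose symmetric part is uniformly positive definite.

The reference $y_d$ is $C^k$, the functions $y_d,\dots,y_d^{(k)}$ are bounded, and $y_d^{(k)}$ is Lipschitz. As in [1], fix $\lambda>0$ and set
$$
e_i=x_i-y_d^{(i-1)},\qquad \eta_i=(\mathrm d/\mathrm dt+\lambda)^{i-1}e_1,\qquad 1\le i\le k.
$$
The vectors $\bar e=(e_1,\dots,e_k)$ and $(\eta_1,\dots,\eta_k)$ are related by an invertible linear map, and
$$\dot\eta_i=-\lambda\eta_i+\eta_{i+1},\qquad 1\le i<k. \tag{3}$$

Choose $\rho\in C^1$ with bounded derivative, $0<\rho_{\min}\le\rho\le\rho_{\max}$ and $\rho(0)>|\eta_k(0)|$. As long as $|\eta_k|\le\rho$, equation (3) gives
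$$
|\eta_i(t)|\le\phi_i(t),\quad\text{where}\quad \phi_k=\rho,\quad \dot\phi_i=-\lambda\phi_i+\phi_{i+1},\quad\phi_i(0)=|\eta_i(0)|\quad(i<k). \tag{4}
$$
Thus $\phi_1$ is a bound on $|e_1|$ that the designer knows in advance.

Put $q=(\eta_1,\dots,\eta_{k-1},z)$. By (4) and Assumption 2, we can fix a compact set $Q$, independent of the input, that contains $q(t)$ as long as $|\eta_k|\le\rho$. Moreover,
$$
\dot\eta_k=E(q,\eta_k,u,t):=F(x,z,u,t)-y_d^{(k)}+\sum_{l=1}^{k-1}\binom{k-1}{l}\lambda^le_{k-l+1},
$$
where $x$ and $\bar e$ are expressed through $(q,\eta_k,t)$.

**Assumption 3** (required only if $\bar u<\infty$). There is $\mu>0$ such that
$$v^\top E(q,\eta,\bar uv,t)\ge|\dot\rho(t)|+\mu$$
for all $|v|=1$, $q\in Q$, $|\eta|\le\rho(t)$ and $t\ge0$.

This is a reaching condition for the discontinuous law $u=-\bar u\,\eta_k/|\eta_k|$. It holds if $g_0\bar u>\sup|E(q,\eta,0,t)|+\sup|\dot\rho|$, a feasibility inequality of the kind used in [25].

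The objective is to keep $|\eta_k|<\rho$ and to drive $\bar e$ to zero, using bounded gains and a Lipschitz input with values in $U$.

## IV. Main Results

### A. Control design

We use the radial form of the barrier in [1]:
$$
\xi=\eta_k/\rho,\qquad \varepsilon=\operatorname{artanh}(|\xi|)\,\xi/|\xi|,
$$
with $\varepsilon=0$ at $\xi=0$. The map $\xi\mapsto\varepsilon$ is smooth on $|\xi|<1$. Choose any $k_1,h,\theta_0>0$. The controller is
$$
\begin{aligned}
u&=\operatorname{sat}(p-k_1\varepsilon),\\
\dot p&\in-\theta^3\Big[p+R\operatorname{Sgn}\big(R\theta^2\xi+\psi(p-\sigma)\big)\Big],\\
\dot\sigma&\in R\theta\operatorname{Sgn}(p-\sigma),
\end{aligned} \tag{5}
$$
with $p(0)=\sigma(0)=0$ and $R=\min\{\theta,\bar u\}$. The gain $\theta$ equals $\theta_j$ on $I_j=[jh,(j+1)h)$ and is updated by
$$\theta_{j+1}=\theta_j+\chi\Big(\sup_{I_j}|\xi|\Big). \tag{6}$$
Here $\chi:[0,1]\to\mathbb R_{\ge0}$ is any nondecreasing function with $\chi(0)=0$ and $\chi(s)>0$ for $s>0$. Two examples are $\chi(s)=s$ and the function equal to $1$ on $(0,1]$.

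**Remark 1.** As in RISE, the discontinuous terms reach the input only after integration. The same is true of the jumps of $\theta$. On the switching surface of the $p$-equation, $p=\sigma-\theta\sqrt R\,\xi/|\xi|^{1/2}$, which is a super-twisting law [14], [15]. Driving $\sigma$ by the sign of $p-\sigma$ is the conditioning idea of [17], and raising a gain until sliding occurs is the idea of [16]. The new element is the $p$-equation. After scaling, it is a continuous-time Frank–Wolfe ascent [26] of $H$ over $\mathbb B$. It bounds both the amplitude and the rate of $p$, and it dissipates the gap $\Delta$ whether or not the constraint is active.

### B. Stability proof

**Theorem 1.** Let Assumptions 1–3 hold, with $y_d$ and $\rho$ as in Section III. For all $k_1,h,\theta_0>0$ and every $\chi$ as above, every maximal solution of (2), (5), (6) has the following properties.

(i) It exists on $[0,\infty)$, with $u(t)\in U$ and $\sup_t|\eta_k(t)|/\rho(t)<1$. In particular, (4) holds.

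(ii) The signals $x,z,\varepsilon,p,\sigma,\theta,u$ are bounded, and $u$ is Lipschitz on $[0,\infty)$.

(iii) $\bar e(t)\to0$.

(iv) If $\chi(0^+)>0$, there is $T<\infty$ such that $\eta_k(t)=0$ and $\theta$ is constant for $t\ge T$.

*Proof.* We first reduce the problem to a first-order equation and prove funnel invariance. We then show that a large gain brings the state to a bounded region in scaled coordinates, and from there to exact sliding. The last step treats the update rule.

The letter $C$ denotes positive constants that may depend on the plant, the reference, the initial state and $\lambda,\rho,k_1,h,\chi$. They do not depend on $\theta$, on $t$ or on the particular solution. "Large $\theta$" means $\theta$ above such a constant.

**Step 1 (reduction).** Fix a maximal solution on $[0,t_{\max})$, where $|\xi|<1$. On this interval $q(t)\in Q$ and $|\dot q|\le C$. For $\xi\in\mathbb B$ and $u\in U$ define
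$$
\Phi(t,\xi,u)=\frac{E(q(t),\rho(t)\xi,u,t)-\dot\rho(t)\xi}{\rho(t)},
$$
so that $\dot\xi=\Phi(t,\xi,u)$ along the solution. There are positive constants $m_0,L,m,m_1$ and a finite $R_*\in(0,\bar u]$ with these properties:

- **(P1)** In the variable $u$, the map $\Phi$ is $m_0$-strongly monotone and $L$-Lipschitz.
- **(P2)** $v^\top\Phi(t,\xi,rv)\ge mr$ for all $|v|=1$ and all finite $r\in[R_*,\bar u]$.
- **(P3)** There is a $C$-Lipschitz function $w$ with $|w(t)|\le(1-m_1)R_*$ and $|\Phi(t,\xi,w(t))|\le C|\xi|$.

Assumption 1 gives (P1). If $\bar u<\infty$, Assumption 3 gives (P2) with $R_*=\bar u$. If $\bar u=\infty$, then $v^\top\Phi(t,\xi,rv)\ge m_0r-C$, which gives (P2) with $m=m_0/2$ and $R_*$ large.

By (P2), the field $\Phi(t,0,\cdot)$ points outward on the sphere of radius $R_*$. Brouwer's theorem gives a zero $w(t)$ inside that sphere, and it is unique by (P1). Write $w=|w|v$ with $|v|=1$. Then
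$$mR_*\le v^\top\big(\Phi(t,0,R_*v)-\Phi(t,0,w)\big)\le L(R_*-|w|),$$
so we may take $m_1=m/L$. Strong monotonicity and Lipschitz continuity of $E$ give
$$
g_0|w(t)-w(t')|\le|E(q(t),0,w(t'),t)-E(q(t'),0,w(t'),t')|\le C|t-t'|.
$$
Lipschitz continuity of $E$ in $\eta_k$ gives the last bound in (P3).

**Step 2 (funnel invariance).** If $|p|>R$, then $p^\top\dot p<0$. If $|\sigma|>R\ge|p|$, then $\sigma^\top\dot\sigma<0$. Since $R$ is nondecreasing, $|p|\le R$ and $|\sigma|\le R$ at all times.

Put $\ell=k_1|\varepsilon|$ and suppose $\ell>\max\{R_*+R,\,2LR/m\}$. Let $v=-\xi/|\xi|$ and $r=\min\{\ell,\bar u\}$. Then $u=\operatorname{sat}(p+\ell v)$ satisfies
$$|u-rv|\le 2rR/\ell.$$
For $\bar u=\infty$ this holds because $u-rv=p$. For $\bar u<\infty$ we have $|p+\ell v|>\bar u=r$, and the unit vector along $p+\ell v$ lies within $2|p|/\ell$ of $v$. By (P1) and (P2),
$$\tfrac{\mathrm d}{\mathrm dt}|\xi|=-v^\top\Phi(t,\xi,u)\le-mr+2LrR/\ell<0.$$
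Therefore
$$k_1|\varepsilon(t)|\le\max\{k_1|\varepsilon(0)|,\ R_*+R(t),\ 2LR(t)/m\}. \tag{7}$$
The gain $\theta$ is bounded on bounded time intervals. On each such interval the solution thus stays in a compact subset of the domain, so $t_{\max}=\infty$.

**Step 3 (reaching).** Consider an interval $I_j$ on which $\theta$ is large. In particular $\theta\ge\max\{1,R_*\}$, so $R\ge R_*$. Set
$$X=-\theta^2\xi/R,\qquad P=p/R,\qquad\Sigma=\sigma/R,\qquad W=w/R.$$
Then $P,\Sigma\in\mathbb B$, $|W|\le1-m_1$ and $|\dot W|\le C$. In the notation of Lemma 1,
$$
\dot X=-\frac{\theta^2}{R}\Phi(t,\xi,u),\qquad
\dot P\in\theta^3\big(\operatorname{Sgn}(S(P))-P\big),\qquad
\dot\Sigma\in\theta\operatorname{Sgn}(P-\Sigma).
$$
By (7), $|u|\le CR$, and so $|\dot X|\le C\theta^2$. Let $d=|a-P|$. Since $S(P)^\top\dot P=\theta^3\Gamma(P)$, Lemma 1(a) and (1) give
$$
\tfrac{\mathrm d}{\mathrm dt}\Delta(P)\le d|\dot X|+\theta\big(|a-\Sigma|+|P-\Sigma|\big)d-\theta^3\Gamma(P). \tag{8}
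$$

For $X\neq0$, let $v=X/|X|=-\xi/|\xi|$ and $r=\min\{R+k_1|\varepsilon|,\bar u\}\ge R$. Then $rv=\operatorname{sat}(Rv-k_1\varepsilon)$, so $|u-rv|\le R|P-v|$. By (P1), (P2) and Lemma 1(d),
$$
\tfrac{\mathrm d}{\mathrm dt}|X|\le\theta^2\big(-m+L|P-v|\big)\le\theta^2\Big(-m+Ld+L\sqrt{6/|X|}\Big).
$$
Define $V_0=|X|+\Delta(P)$. Adding (8) and using Lemma 1(c), we obtain
$$\dot V_0\le\theta^2\Big(-m+L\sqrt{6/|X|}+Cd-\tfrac12\theta d^3\Big).$$
For large $\theta$, we have $Cd-\frac12\theta d^3\le m/4$ for all $d\ge0$. The square-root term is at most $m/4$ when $|X|\ge96L^2/m^2$. Lemma 1(b) gives $V_0\le3|X|+3$. With $C_1=288L^2/m^2+3$, it follows that
$$\dot V_0\le-m\theta^2/2\qquad\text{whenever } V_0>C_1. \tag{9}$$

**Step 4 (exact sliding).** Suppose $V_0\le C_1$ at some time in $I_j$. By (9), this persists for the rest of $I_j$, and we work there. Since $R\le\theta$, we have $|\xi|\le C_1/\theta\le1/2$ for large $\theta$. Hence $|u-p|\le k_1|\varepsilon|\le2k_1|\xi|$. By (P1) and (P3),
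$$
\dot X=-\frac{\theta^2}{R}\big[\Phi(t,\xi,Ra)-\Phi(t,\xi,RW)\big]+\varrho,\qquad|\varrho|\le L\theta^2d+C|X|. \tag{10}
$$

Put
$$b=|a-W|,\qquad c=|W-\Sigma|,\qquad N=b+c+d\le6.$$
Each of $|a-\Sigma|$, $|P-\Sigma|$ and $|W-\Sigma|$ is at most $N$. If $|a|<1$, then $|X|=|a-\Sigma|^2\le N^2$ by Lemma 1(d). If $|a|=1$, then $b\ge m_1$, so $|X|\le C_1\le C_1N^2/m_1^2$. In both cases
$$|X|+|S(P)|+|S(W)|\le CN^2. \tag{11}$$

Consider
$$V=\Delta(P)+\Delta(W)+\tfrac13c^3.$$
Lemma 1(b) and (11) give $V\le CN^3$. From (8), (10), (11), (P1) and Lemma 1(a),
$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}\Delta(P)&\le L\theta^2d(b+d)+2\theta Nd-\theta^3\Gamma(P)+CN^2,\\
\tfrac{\mathrm d}{\mathrm dt}\Delta(W)&\le-m_0\theta^2b^2+L\theta^2bd+2\theta Nb+CN^2.
\end{aligned}
$$
Every $s\in\operatorname{Sgn}(P-\Sigma)$ satisfies $s^\top(W-\Sigma)\ge|P-\Sigma|-|P-W|\ge c-2(b+d)$. Therefore
$$\tfrac{\mathrm d}{\mathrm dt}\tfrac13c^3\le-\theta c^2+2\theta N(b+d)+CN^2.$$
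Add the three estimates and use
$$2Lbd\le\tfrac{m_0}{4}b^2+\tfrac{4L^2}{m_0}d^2,\qquad 4N(b+d)\le\tfrac14c^2+20(b+d)^2.$$
With $C_2=L+4L^2/m_0+1$ and $\theta$ large, this gives
$$
\dot V\le-\tfrac\theta2(b^2+c^2+d^2)+\theta^2\Big[C_2d^2-\tfrac{m_0}{2}b^2-\theta\Gamma(P)\Big]. \tag{12}
$$

The bracket is nonpositive for large $\theta$. This is immediate if $C_2d^2\le m_0b^2/2$. Otherwise $b\le Cd$. Since $m_1\le1-|W|\le1-|P|+b+d$, Lemma 1(c) then gives
$$m_1d^2\le(1-|P|)d^2+Cd^3\le C\,\Gamma(P),$$
so $\theta\Gamma(P)\ge C_2d^2$ for large $\theta$.

Thus $\dot V\le-\theta N^2/6\le-\theta V^{2/3}/C$. As $V\le C$, the function $V$ reaches zero within time $C/\theta$ and stays zero. For large $\theta$ this time is less than $h/2$. Finally, $V=0$ means $P=a=W=\Sigma$. Then $N=0$, and $X=0$ by (11). In the original variables,
$$\xi=0,\qquad p=\sigma=w. \tag{13}$$

**Step 5 (adaptation).** Call an interval $I_j$ with large $\theta_j$ *successful* if $V_0\le C_1$ at its midpoint. By Step 4, (13) holds at the end of a successful interval. Condition (13) gives $V_0=V=0$ for the next value of $\theta$ as well. By Step 4 and induction, (13) then holds forever, and $\theta$ is eventually constant because $\chi(0)=0$.

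Now let $I_j$ be unsuccessful, with $\theta=\theta_j$ large. By (9), $V_0$ falls by at least $m\theta^2h/4$ during the first half of $I_j$. During the second half it does not exceed its midpoint value.

- If $\bar u=\infty$, then $R=\theta$ and $V_0\le3\theta+3$. For large $\theta$ such a decrease is impossible.
- If $\bar u<\infty$, then $R=\bar u$. The update leaves $P$ and $\Sigma$ unchanged and changes $X$ by at most $((\theta+\chi(1))^2-\theta^2)/\bar u\le C\theta$. By Lemma 1(a), $V_0$ is 3-Lipschitz in $X$. From the start of $I_j$ to the start of $I_{j+1}$, it therefore falls by at least $m\theta^2h/4-C\theta\ge1$. Since $V_0\ge0$, this cannot repeat indefinitely.

Hence there is $\theta_*<\infty$ such that a successful interval occurs if $\theta$ ever reaches $\theta_*$. Whether or not it does, $\theta$ is bounded.

Now (7) bounds $\varepsilon$, which proves (i) and the boundedness claims in (ii). The derivatives $\dot p$, $\dot\xi$ and $\dot\varepsilon$ are then bounded, so $u$ is Lipschitz. By (6),
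$$\sum_j\chi\Big(\sup_{I_j}|\xi|\Big)<\infty.$$
Since $\chi$ is nondecreasing and positive on $(0,1]$, we get $\xi\to0$, and (3) gives (iii). If $\chi(0^+)>0$, only finitely many terms of the sum are nonzero, which is (iv). ∎

For $k=1$, part (iv) is exact tracking. For $k\ge2$, it leaves the free response of (3), which a sampled-data hold in the style of [27] removes.

Let $\bar\eta=(\eta_1,\dots,\eta_{k-1})$. System (3) is controllable from $\eta_k$. Weighting its Gramian by a bump function gives a smooth matrix function $M$, supported in $(0,h)$, such that the input $\eta_k(t)=M(t)\bar\eta(0)$ yields $\bar\eta(h)=0$. Choose
$$0<\delta<\min\{\rho_{\min},\ \rho(0)-|\eta_k(0)|\},$$
and choose $r_0>0$ such that $r_0\|M\|\le\delta$ and $r_0\|\dot M\|\le\delta$. On $I_j$, set $\nu(t)=M(t-jh)\bar\eta(jh)$ if $|\bar\eta(jh)|\le r_0$, and $\nu(t)=0$ otherwise.

**Corollary 1.** In the setting of Theorem 1, let $k\ge2$ and $\chi(0^+)>0$. If $\bar u<\infty$, assume also $\delta<\mu$. Use (5), (6) with $\xi=(\eta_k-\nu)/(\rho-\delta)$. Then (i) and (ii) hold, and $y(t)=y_d(t)$ for all sufficiently large $t$.

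*Proof.* The functions $\nu$ and $\dot\nu$ are bounded by $\delta$ and are Lipschitz, with constants independent of the solution. In particular, $|\xi|\le1$ implies $|\eta_k|\le\rho$. Step 1 applies, with margin $\mu-\delta$, to
$$
\Phi=\frac{E(q,\nu+(\rho-\delta)\xi,u,t)-\dot\nu-\dot\rho\,\xi}{\rho-\delta}.
$$
The estimates in Steps 2–5 use only (P1)–(P3). Hence (i) and (ii) hold, and $\eta_k=\nu$ after a finite time. From the next sampling instant on, $\bar\eta$ decays freely until $|\bar\eta(jh)|\le r_0$ for some $j$. Then $\bar\eta((j+1)h)=0$, after which $\nu$ and $\bar e$ vanish identically. ∎

**Remark 2.** Part (iv) uses an exact test of whether $\xi$ vanished on $I_j$, whereas (i)–(iii) allow a continuous $\chi$. A dead zone is also possible. If $\chi=0$ on $[0,s_0]$ and $\chi=1$ on $(s_0,1]$, the same proof gives (i), (ii) and $|\xi|\le s_0$ after a finite time. The settling time and the Lipschitz constant of $u$ depend on the plant and are not prescribed.

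### C. The exact gain threshold of the original law

We now return to the setting of [1]. Thus $n=1$, $\bar u=\infty$, there is no $z$, and $F=f(x,t)+g(x,t)u$ with $g\ge g_{\min}>0$. The functions $f,g$ are $C^2$, and their derivatives of orders $0,1,2$ are bounded on $\mathcal X\times\mathbb R_{\ge0}$ for each compact $\mathcal X$. The reference is $C^{k+2}$, with bounded derivatives of orders $0,\dots,k+2$.

Writing $K$ for the gain called $k_1+1$ in [1], the law is
$$
u(t)=-K(\varepsilon(t)-\varepsilon(0))-\int_0^t\big(K\alpha\varepsilon+k_2s\big)\,\mathrm d\tau,\qquad s\in\operatorname{Sgn}(\varepsilon). \tag{14}
$$
With $\bar y_d=(y_d,\dots,y_d^{(k-1)})$, define the ideal input and its asymptotic rate by
$$
u_d=\frac{y_d^{(k)}-f(\bar y_d,t)}{g(\bar y_d,t)},\qquad D=\limsup_{t\to\infty}|\dot u_d(t)|.
$$
The proof in [1] uses $K>\alpha\rho_{\max}/g_{\min}$ for boundedness. For convergence it uses a large $K$ and $k_2>\sup|\dot u_d|+\alpha^{-1}\sup|\ddot u_d|$.

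**Theorem 2.** In this setting, every maximal solution under (14) with $|\eta_k(0)|<\rho(0)$ satisfies the following.

(i) For all $K,\alpha,k_2>0$, it is global, all signals are bounded, and $\sup_t|\xi(t)|<1$.

(ii) For all $\alpha>0$ and $k_2>D$, there is $\bar K$, independent of $x(0)$, such that $\bar e\to0$ exponentially whenever $K>\bar K$.

(iii) If $k_2<D$, then $e_1\not\to0$, whatever $K$ and $\alpha$ are.

*Proof.* (i) Write $\dot\xi=(g/\rho)(u-\tilde w)$, where $\tilde w$ is bounded on the maximal interval by (4). With $J=\cosh^2\varepsilon\ge\max\{1,|\varepsilon|\}$ we have $\dot\varepsilon=J\dot\xi$, and hence
$$
\dot u=-\frac{KJg}{\rho}\Big[u-\tilde w+\frac{\rho}{Jg}\Big(\alpha\varepsilon+\frac{k_2s}{K}\Big)\Big]. \tag{15}
$$
This is a first-order filter with rate at least $Kg_{\min}/\rho_{\max}$. Its input is bounded by $|\tilde w|+\rho_{\max}(\alpha+k_2/K)/g_{\min}$, so $u$ is bounded. The variable $\omega=u+K\varepsilon$ obeys
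$$\dot\omega=-K\alpha\varepsilon-k_2s=-\alpha(\omega-u)-k_2s. \tag{16}$$
Thus $\omega$ and $\varepsilon=(\omega-u)/K$ are bounded, and the solution is global. By (15), $\dot u$ is bounded too.

(ii) Let $K\ge1$. In this part, $C$ is independent of $K$ and $x(0)$, and all estimates hold for sufficiently large $t$. By (4), $x$ enters a compact set that is independent of $K$ and $x(0)$. Equations (15), (16) and (3) then give
$$|u|+|\omega|\le C,\qquad |\varepsilon|+|\bar e|\le C/K.$$

Let $\Omega(q,t)$ solve $E(q,0,\Omega,t)=0$, and put $w(t)=\Omega(q(t),t)$. For bounded $q$, the function $\Omega$ has bounded derivatives up to order two, and $\Omega(0,t)=u_d(t)$. We have $|q|+|\dot q|\le C/K$ and $|\ddot q|\le C$. Hence $|\ddot w|\le C$ and $|\dot w-\dot u_d|\le C/K$. For large $K$, therefore,
$$|\dot w|\le(k_2+D)/2<k_2. \tag{17}$$

Let $\gamma(t)$ be the value of $g/\rho$ at $(q(t),\eta_k=0,t)$. Then $1/C\le\gamma\le C$ and $|\dot\gamma|\le C$. With $\zeta=\omega-w$ and $\pi=K\alpha\varepsilon+k_2s+\dot w$,
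$$
\dot\xi=\gamma(\zeta-K\varepsilon)+r,\qquad\dot\zeta=-\pi,\qquad |r|\le C|\xi|,\qquad|\zeta|+|\pi|\le C.
$$
Define
$$\Pi=K\alpha\int_0^\xi\operatorname{artanh}(\tau)\,\mathrm d\tau+k_2|\xi|+\dot w\,\xi.$$
Its last two terms are of the P-function type used in [12], [13]. By (17) and $K|\varepsilon|\le C$, we have $|\xi|/C\le\Pi\le C|\xi|$ and $\pi\varepsilon\ge|\xi|/C$. Also $\dot\Pi=\pi\dot\xi+\ddot w\xi$ a.e., because $\dot\xi=0$ a.e. on $\{\xi=0\}$. Consequently,
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big(\frac{\zeta^2}{2}+\frac\Pi\gamma\Big)
&=-K\pi\varepsilon+\frac{\pi r+\ddot w\xi}{\gamma}-\frac{\dot\gamma\,\Pi}{\gamma^2}\le-\Big(\frac KC-C\Big)|\xi|,\\
\frac{\mathrm d}{\mathrm dt}(-\xi\zeta)&=-\gamma\zeta^2+\gamma K\varepsilon\zeta-r\zeta+\xi\pi\le-\frac{\zeta^2}{C}+CK|\xi|.
\end{aligned}
$$
Choose $\kappa>0$ small, independently of $K$, and then take $K$ large. The function $\zeta^2/2+\Pi/\gamma-\kappa\xi\zeta$ is bounded above and below by positive multiples of $\zeta^2+|\xi|$. Its derivative is at most $-(\zeta^2+|\xi|)/C$. Hence $\xi$ decays exponentially, and so does $\bar e$ by (3).

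(iii) Suppose $e_1\to0$. By (i), $e_2,\dots,e_k$ and $\dot e_k$ are Lipschitz. Repeated use of Barbalat's lemma shows that they all tend to zero. Thus $\varepsilon\to0$ and $u-u_d\to0$, so $\omega-u_d\to0$. By (16), for every $\tau>0$,
$$\limsup_{t\to\infty}|u_d(t+\tau)-u_d(t)|\le k_2\tau.$$
Taylor's formula gives $D\le k_2+\frac\tau2\sup|\ddot u_d|$. Letting $\tau\to0$ yields $D\le k_2$. ∎

## V. Examples

In this section $k=1$, $y_d=0$ and $\rho\equiv1$. The first two examples explain why Theorem 1 needs a new controller. For $n=2$, we read (14) with the vector-valued $\varepsilon$ and $\operatorname{Sgn}$ defined above, and identify $\mathbb R^2$ with $\mathbb C$.

**Proposition 1.** Fix any $K,\alpha,k_2>0$ and any $\kappa>0$. Under (14), each of the following plants has a nonzero periodic solution:

(a) $\dot x=f(t)+u$ with $n=1$, for some $f\in C^1$ satisfying $\sup(|f|+|\dot f|)<\kappa$;

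(b) $\dot x=(1+\mathrm i\kappa)^{-1}(f+u)$ with $n=2$, for some constant $f$.

Both plants satisfy the assumptions of Theorem 1 with $\bar u=\infty$.

*Proof.* (a) Let $x$ solve $\ddot x=-k_2\operatorname{sgn}x$ with $x(0)=0$ and small $\dot x(0)=v_0>0$. It has period $4v_0/k_2$ and amplitude $v_0^2/(2k_2)<1$, and $\varepsilon=\operatorname{artanh}x$ has zero mean. It solves the closed loop for
$$f(t)=v_0+K\varepsilon(t)+K\alpha\int_0^t\varepsilon\,\mathrm d\tau.$$
This $f$ is periodic and $C^1$, and $\sup(|f|+|\dot f|)=O(v_0)$ as $v_0\to0$.

(b) Try $x=re^{\mathrm i\beta t}$ with $0<r<1$, and put $\ell=\operatorname{artanh}r$. The equation $(1+\mathrm i\kappa)\ddot x=\dot u$ holds if
$$\beta^2r=K\alpha\ell+k_2,\qquad\kappa\beta r=K\ell.$$
Eliminating $\beta$ gives $K^2\ell^2/(\kappa^2r)=K\alpha\ell+k_2$. The left side is smaller as $r\to0$ and larger as $r\to1$, so a root exists. The choice $f=(1+\mathrm i\kappa)\dot x(0)$ matches $u(0)=0$. The input map is strongly monotone because $\operatorname{Re}(1+\mathrm i\kappa)^{-1}>0$. ∎

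The plant $\dot x=f(t)+u$ also shows that two hypotheses of Theorem 1 cannot be dropped. First, exact tracking forces $f=-u$ eventually, so a Lipschitz input can achieve it only if $f$ is eventually Lipschitz. Second, Assumption 3 reads $\sup|f|<\bar u$ for this plant. If $f$ is constant, $|f|=\bar u$ and $f^\top x(0)>0$, then $f^\top x$ is nondecreasing under every admissible input. Hence the margin $\mu$ cannot be zero.

## VI. Conclusion and Future Work

Under Assumptions 1–3, one model-free controller achieves prescribed performance and finite-time vanishing of the filtered error, with bounded gains, a Lipschitz input and no gain condition. A small deadbeat correction gives exact output tracking. For the scalar RISE law of [1], the threshold for the sign gain is $\limsup|\dot u_d|$, although the case of equality is not settled here. Measurement noise, a prescribed limit on the input rate and unmatched uncertainty remain to be treated.

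## References

[1] A. K. Gkesoulis, C. K. Verginis, G. C. Karras and C. P. Bechlioulis, "Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems," arXiv:2610.04465, 2026.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[4] B. Xian, D. M. Dawson, M. S. de Queiroz and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," *IEEE Conf. Decision and Control*, 2019.

[6] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, 2021.

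[7] C. K. Verginis and D. V. Dimarogonas, "Asymptotic tracking of second-order nonsmooth feedback stabilizable unknown systems with prescribed transient response," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] T. Berger, C. M. Hackl and S. Trenn, "Asymptotic tracking by funnel control with internal models," arXiv:2310.15544.

[9] C. K. Verginis, "Barrier integral control for global asymptotic tracking of uncertain nonlinear systems under state and input constraints," arXiv:2409.04767.

[10] N. Fischer, Z. Kan, R. Kamalapurkar and W. E. Dixon, "Saturated RISE feedback control for a class of second-order nonlinear systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[11] B. Bidikli, E. Tatlicioglu and E. Zergeroglu, "A self tuning RISE controller formulation," *American Control Conf.*, 2014.

[12] O. S. Patil, A. Isaly, B. Xian and W. E. Dixon, "Exponential stability with RISE controllers," *IEEE Control Syst. Lett.*, vol. 6, 2022.

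[13] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362, 2026.

[14] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[15] I. Nagesh and C. Edwards, "A multivariable super-twisting sliding mode approach," *Automatica*, vol. 50, 2014.

[16] Y. B. Shtessel, J. A. Moreno, F. Plestan, L. M. Fridman and A. S. Poznyak, "Super-twisting adaptive sliding mode control: A Lyapunov design," *IEEE Conf. Decision and Control*, 2010.

[17] R. Seeber and M. Reichhartinger, "Conditioned super-twisting algorithm for systems with saturated control action," *Automatica*, vol. 116, 2020.

[18] H. Obeid, S. Laghrouche, L. Fridman, Y. Chitour and M. Harmouche, "Barrier function-based variable gain super-twisting controller," arXiv:1909.07467.

[19] C. S. Kashyap and J. Keshavan, "Derivative-free generalized multivariable super-twisting control for constrained Euler-Lagrange systems," arXiv:2609.34379, 2026.

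[20] C. A. Martínez-Fuentes, R. Seeber, L. Fridman and J. A. Moreno, "Saturated Lipschitz continuous sliding mode controller for perturbed systems with uncertain control coefficient," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[21] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[22] E. Cruz-Zavala and J. A. Moreno, "Levant's arbitrary-order exact differentiator: A Lyapunov approach," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[23] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[24] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Springer, 1967.

[25] N. Hopfe, A. Ilchmann and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[26] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

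[27] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, vol. 32, 1987.
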